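# A two-scenario principle for linear systems with two-sided constraints in uncertain environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear system with $n$ states and $m\le n$ inputs whose two-sided linear constraints are shifted by an uncertain environment. The environment may be any set of scenarios that is revealed over time. We prove that if every two scenarios admit a safe contingency plan, then one causal controller handles all scenarios with the constraints widened by a factor $O(n^2)$. The factor does not depend on the horizon, the environment or the system matrices. The controller is an unconstrained linear-quadratic MPC that uses one arbitrary consistent forecast and weights that do not depend on the environment. For its time-invariant version, the order $n^2$ is sharp. For horizon $N$ and $\nu$ constraints per step, some causal controller achieves the factor $O(\sqrt{n\log(N\nu)}\,\log^{3/2}N)$, which examples match up to logarithmic factors in $n$. For time-varying constraints, no fixed number of scenarios gives a horizon-free factor below $n$.

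**Keywords:** Model Predictive Control, Uncertain Environments, Contingency Planning, Certainty Equivalence

## 1. Introduction

A vehicle in traffic or a robot next to a person has to respect constraints that move with its surroundings. Whether this is possible depends on what the surroundings can do and on when the controller finds out. A safe trajectory for each future separately is not enough, since the controller must act before it knows which future occurs. One trajectory that is safe for all futures is enough, but often none exists. This paper gives a condition between these two that is necessary and, up to a factor determined by the system dimensions, sufficient.

Many model predictive control (MPC) schemes for uncertain environments plan one trajectory for all futures (Liu and Stursberg, 2019; Batkovic et al., 2023). Buschermöhle et al. (2024), building on Goulart et al. (2006) and Nair et al. (2022), allow the possible constraint sets to be disjoint. They optimize over affine feedback from a linear, polytopically constrained environment. Their result is a sufficient condition for safety, and it leaves open when a safe controller exists at all. An exact answer is given by the full scenario tree, which grows exponentially with the horizon (Scokaert and Mayne, 1998).

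Contingency planners keep only a few branches of this tree, often two (Hardy and Campbell, 2013; Alsterda and Gerdes, 2021). Small scenario sets are also used as lower bounds in robust optimization (Hadjiyiannis et al., 2011; Maggioni et al., 2016). We are not aware of a horizon-free bound on what they miss for general linear dynamics. A priori guarantees for simple policies are known under additional structure, such as a scalar state (Bertsimas et al., 2010) or particular uncertainty sets (Thomä et al., 2022). For MPC with a single forecast, Lin et al. (2022) bound the regret in terms of the forecast errors, which must be small when constraints are present.

The closest result in spirit is the finiteness principle of Fefferman and Shvartsman (2018). A map with compact convex values in $\mathbb R^n$ has a Lipschitz selection, up to a factor depending on $n$, if its restriction to any $2^n$ points has one. On a scenario tree, this covers a single integrator with bounded speed and arbitrary convex constraints. Pairs are also known to determine the optimal error of static estimation up to a factor of two (Traub et al., 1988). For linear operators on Hilbert space, the distance formula of Arveson (1975) reduces causality to one cut in time.

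We treat arbitrary linear dynamics and arbitrary scenario sets. The restriction is that each constraint is two-sided, and that the environment moves it without changing its width. For $m\le n$, the contributions are as follows.

- Pairs of scenarios determine the smallest achievable constraint level up to a factor $O(n\min\{n,\log N\})$. A certainty-equivalent MPC attains this factor in every environment (Theorem 6).
- The factor is also $O(\sqrt{n\log(N\nu)}\log^{3/2}N)$, by a non-constructive argument (Theorem 8).
- For time-invariant systems with bounded environment signals, and under standard LQR assumptions, constant weights give the factor $O(n^2)$ for all times. A finite prediction horizon adds an exponentially small term (Theorem 9).

Section 4 gives the lower bounds.

### 1.1 Notation

The $p$-th entry of a vector and the $p$-th row of a matrix are written $[\cdot]_p$. The Frobenius norm is $\|\cdot\|_F$, $\|y\|_W^2=y^\top Wy$, and $\mathbb B$ is the unit ball of $\|\cdot\|_\infty$. Bold letters denote signals stacked over time. By $\Delta$ we denote the set of vectors with positive entries that sum to one.

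## 2. Preliminaries and setup

### 2.1 Problem formulation

For $k=0,\dots,N-1$, consider the system
$$x(k+1)=A_kx(k)+B_ku(k)\tag{1}$$
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$ and $n,m\ge1$. The environment selects a scenario $\omega$ from an arbitrary nonempty set $\Omega$. The constraints at level $\gamma$ are
$$y(k):=F_kx(k)+D_ku(k)+r(k,\omega)\in\mathbb R^\nu,\qquad \|y(k)\|_\infty\le\gamma,\tag{2}$$
and safety means level $\gamma=1$. We write $\omega\sim_k\omega'$ if the two scenarios cannot be distinguished at time $k$.

**Assumption 1.** Each $\sim_k$ is an equivalence relation, and $\omega\sim_{k+1}\omega'$ implies $\omega\sim_k\omega'$.

This standing assumption says that information is not lost. It plays the role of the shrinking predictions of Buschermöhle et al. (2024).

**Remark 1.** In the notation of that paper, $r(k,\omega)=Go(k)$, and $\sim_k$ means that the environment states $o$ agree up to time $k$. Here the environment may also be nonlinear, multimodal, previewed or measured with noise. An example of (2) is a vehicle that keeps its velocity, its acceleration and its distance to a leader in given intervals. The constraint sets of different scenarios may be disjoint.

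A *policy* on $S\subseteq\Omega$ assigns inputs $u(k,\omega)$ to each $\omega\in S$ such that $u(k,\omega)=u(k,\omega')$ whenever $\omega\sim_k\omega'$. The response to $x(0)$ can be absorbed into $r$, so we take $x(0)=0$. Stacking (2) gives $\mathbf y=L\mathbf u+\mathbf r(\omega)\in\mathbb R^M$ with $M=N\nu$. Define
$$\gamma(S):=\inf_{\text{policies on }S}\ \sup_{\omega\in S}\|L\mathbf u(\omega)+\mathbf r(\omega)\|_\infty,\qquad \gamma_q:=\sup_{1\le|S|\le q}\gamma(S),\qquad \gamma^*:=\gamma(\Omega).\tag{3}$$
Clearly $\gamma_1\le\gamma_2\le\dots\le\gamma^*$. For finite $S$, (3) is a linear program and the infimum is attained. A policy on two scenarios is a contingency plan, that is, two input sequences that agree until the scenarios can be told apart. Our aim is to bound $\gamma^*$ in terms of $\gamma_2$, which we assume to be finite.

### 2.2 Optimal control problem

Fix weights $w\in\Delta\subset\mathbb R^M$. Let $W=\operatorname{diag}(w)$, with diagonal block $W_t$ at time $t$. Given a forecast $\hat{\mathbf r}_k\in\mathbb R^M$ at time $k$, the controller solves
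$$\min_{u_k,\dots,u_{N-1}}\ \sum_{t=k}^{N-1}\|F_tx_t+D_tu_t+\hat r_k(t)\|_{W_t}^2\quad\text{s.t.}\quad x_{t+1}=A_tx_t+B_tu_t,\quad x_k=x(k),\tag{4}$$
and applies the first input of any minimizer. The forecasts are *consistent* if $\hat{\mathbf r}_k=\mathbf r(\hat\omega_k)$ for some $\hat\omega_k\sim_k\omega$, where $\omega$ is the true scenario. Fixing one representative in each class of $\sim_k$, and a rule for choosing minimizers, turns the scheme into a policy on $\Omega$. Problem (4) has no inequality constraints and no feedback gains among its variables.

## 3. Main results

We first describe the closed loop. Let
$$\mathcal Y_k:=\{L\mathbf u\mid u(t)=0\text{ for }t<k\},\qquad \mathcal Y_0\supseteq\dots\supseteq\mathcal Y_N=\{0\}.$$
With respect to the inner product $\mathbf y^\top W\mathbf y'$, let $P_k$ be the orthogonal projection onto the orthogonal complement of $\mathcal Y_{k+1}$ in $\mathcal Y_k$. It depends continuously on $w$ and vanishes on $\mathcal Y_{k+1}$. For a set $J$ of times, put $P_J=\sum_{k\in J}P_k$. The sum $P=\sum_kP_k$ is the orthogonal projection onto $\mathcal Y_0$.

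**Proposition 2.** *(Closed loop)* For arbitrary forecasts, the scheme (4) yields
$$\mathbf y=(I-P)\mathbf r(\omega)+\sum_{k=0}^{N-1}P_k\big(\mathbf r(\omega)-\hat{\mathbf r}_k\big).\tag{5}$$

*Proof.* Let $\mathbf u$ be the applied input. Let $\mathbf u^k$ consist of the inputs applied before time $k$, followed by the chosen minimizer of (4). By optimality, $L\mathbf u^k+\hat{\mathbf r}_k$ is orthogonal to $\mathcal Y_k$, so $P_kL\mathbf u^k=-P_k\hat{\mathbf r}_k$. The sequences $\mathbf u$ and $\mathbf u^k$ agree up to and including time $k$, so $P_kL\mathbf u=P_kL\mathbf u^k$. Summing over $k$ gives $L\mathbf u=-\sum_kP_k\hat{\mathbf r}_k$, which is (5). □

The contingency plans enter only through the next lemma.

**Lemma 3.** *(Pairs)* Every scenario satisfies $\mathbf r(\omega)\in\mathcal Y_0+\gamma_2\mathbb B$. If $\omega\sim_k\omega'$, then $\mathbf r(\omega)-\mathbf r(\omega')\in\mathcal Y_{k+1}+2\gamma_2\mathbb B$.

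*Proof.* An optimal policy on $\{\omega,\omega'\}$ gives $\mathbf r(\omega)=\mathbf e-L\mathbf u$ and $\mathbf r(\omega')=\mathbf e'-L\mathbf u'$ with $\mathbf e,\mathbf e'\in\gamma_2\mathbb B$. If $\omega\sim_k\omega'$, then $\mathbf u-\mathbf u'$ vanishes up to and including time $k$, by Assumption 1. □

The sum in (5) has $N$ terms. The following estimate, proved in Appendix A, shows that they do not accumulate on average over the constraints. Define
$$\kappa:=\min\big\{(2n+\sqrt m)^2,\ (n+2m)\ln(N+1)\big\}.$$

**Lemma 4.** *(Average row sums)* For every $w\in\Delta$:

(a) $\displaystyle\sum_pw_p\sum_k\|[P_k]_p\|_1\le\kappa$.

(b) $\displaystyle\sum_pw_p\sum_{J\in\mathcal J}\|[P_J]_p\|_1^2\le6(n+m)\ln(N+1)$ for every family $\mathcal J$ of disjoint sets of times.

A change of weights, similar in spirit to that of Lewis (1978), turns an average bound into a bound for every row.

**Lemma 5.** *(Choice of weights)* Let $f_1,\dots,f_M:\Delta\to[0,\infty)$ be continuous with $\sum_pw_pf_p(w)\le C$ for all $w\in\Delta$. For each $\varepsilon>0$ there is $w\in\Delta$ with $f_p(w)<C+\varepsilon$ for all $p$.

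*Proof.* Put $\bar f(w)=\sum_pw_pf_p(w)$. The continuous map with entries
$$\frac{w_pf_p(w)+\varepsilon/M}{\bar f(w)+\varepsilon}$$
sends $\Delta$ into its compact convex subset on which all entries are at least $\varepsilon/(M(C+\varepsilon))$. By Brouwer's theorem it has a fixed point. There, $w_pf_p(w)<w_p(\bar f(w)+\varepsilon)\le w_p(C+\varepsilon)$. □

We can now state the main result.

**Theorem 6.** *(Two-scenario principle)* There are weights $w$, depending only on the matrices $(A_k,B_k,F_k,D_k)_k$, with the following property. For every environment satisfying Assumption 1, every true scenario and all consistent forecasts, the scheme (4) yields $\|\mathbf y\|_\infty\le(2+3\kappa)\gamma_2$. In particular,
$$\gamma_2\le\gamma^*\le(2+3\kappa)\,\gamma_2 .$$

*Proof.* Let $\rho_p=\sum_k\|[P_k]_p\|_1$. By Lemmas 4(a) and 5, we can choose $w$ with $\rho_p\le\kappa+1/3$ for all $p$. The matrix $I-P$ vanishes on $\mathcal Y_0$, and $P_k$ vanishes on $\mathcal Y_{k+1}$. Hence Lemma 3 gives
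$$|[(I-P)\mathbf r(\omega)]_p|\le(1+\rho_p)\gamma_2,\qquad |[P_k(\mathbf r(\omega)-\hat{\mathbf r}_k)]_p|\le2\gamma_2\|[P_k]_p\|_1 .$$
By (5), $|[\mathbf y]_p|\le(1+3\rho_p)\gamma_2\le(2+3\kappa)\gamma_2$. □

Thus the scheme (4) is safe whenever some causal controller is safe for the constraints narrowed by the factor $2+3\kappa$. Conversely, if the scheme violates a constraint, then two scenarios already rule out every controller for the narrowed constraints.

**Remark 7.** *(Computation)* Lemma 5 is not an efficient algorithm, but an equally good controller can be computed. The projections have the form $P_k=LE_k$, where the rows of $E_k$ belonging to times before $k$ vanish, $LE_k\mathcal Y_{k+1}=\{0\}$ and $\sum_kLE_kL=L$. For any matrices $E_k$ with these three properties, the causal input $\mathbf u=-\sum_kE_k\hat{\mathbf r}_k$ satisfies (5) with $LE_k$ in place of $P_k$, and the proof above applies. Minimizing $\max_p\rho_p$ over the $E_k$ is a linear program of polynomial size, with value at most $\kappa$.

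For a given environment, (5) also gives the a priori bound
$$|[\mathbf y]_p|\le\sup_\omega|[(I-P)\mathbf r(\omega)]_p|+\sum_k\sup_{\omega\sim_k\omega'}[P_k(\mathbf r(\omega)-\mathbf r(\omega'))]_p ,$$
whose right-hand side is at most $(2+3\kappa)\gamma_2$. For the polytopic environments of Buschermöhle et al. (2024), these suprema are computed by linear programs.

Theorem 6 allows the worst possible forecasts. If they are chosen well, their errors partly cancel, and the dependence on the dimension drops to a square root at the price of logarithms. The proof passes to a random environment by minimax duality, as is common in online learning (Abernethy et al., 2009).

**Theorem 8.** *(Square-root bound)* Let Assumption 1 hold and let $\Lambda=\lceil\log_2(N+1)\rceil$. Then
$$\gamma^*\le9\,\Lambda^{3/2}\sqrt{(n+m)\ln(2N\nu)}\;\gamma_2 .\tag{6}$$

*Proof. Part I (Weights).* Put $P_k=0$ for $k\ge N$. For $l=1,\dots,\Lambda$, split $\{0,\dots,2^\Lambda-1\}$ into consecutive intervals of length $2^l$. Call this family $\mathcal J_l$, and let $J^-$ be the left half of $J\in\mathcal J_l$. Define
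$$V_{l,p}=\sum_{J\in\mathcal J_l}\|[P_{J^-}]_p\|_1^2,\qquad f_p=\|[P]_p\|_1^2+\sum_lV_{l,p}.$$
Lemma 4(b) gives
$$\sum_pw_pf_p\le6(\Lambda+1)(n+m)\ln(N+1)<V:=9(n+m)\Lambda^2 .$$
By Lemma 5, we fix $w$ with $f_p\le V$ for all $p$.

*Part II (Finite scenario sets).* Let $S$ be finite. The expectation of $\|\mathbf y\|_\infty$ is convex in the policy and linear in the distribution on $S$. By the minimax theorem, it suffices to find for each distribution a policy for which this expectation is at most the right-hand side of (6). Scenarios of probability zero can be dropped, since a policy on a subset extends to $S$.

Let $\hat{\mathbf r}_k$ be the conditional mean of $\mathbf r$ given the class of $\sim_k$, and put $\hat{\mathbf r}_k=\mathbf r$ for $k\ge N$. Run (4) with these forecasts. For each $k$, the right halves of the intervals $J$ with $k\in J^-$ partition $\{k+1,\dots,2^\Lambda-1\}$. Telescoping in (5) therefore gives
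$$\mathbf y=(I-P)\mathbf r+\sum_{l=1}^\Lambda Z_l,\qquad Z_l=\sum_{J\in\mathcal J_l}P_{J^-}\big(\hat{\mathbf r}_{\max J}-\hat{\mathbf r}_{\max J^-}\big).$$

Consider one summand and let $k=\max J^-$. If $k\ge N$, the summand vanishes. Otherwise it has mean zero on each class of $\sim_k$, and the earlier summands of $Z_l$ are constant on that class. Since $P_{J^-}$ vanishes on $\mathcal Y_{k+1}$, Lemma 3 shows that $[P_{J^-}\mathbf r]_p$ ranges on the class over an interval of length at most $2\gamma_2\|[P_{J^-}]_p\|_1$. The same holds for the $p$-th entry of the summand, because $\hat{\mathbf r}_{\max J}$ is an average within the class.

A centered variable $\xi$ in an interval of length $2a$ satisfies $\mathbb Ee^{\theta\xi}\le e^{\theta^2a^2/2}$ for all real $\theta$ (Hoeffding, 1963). Conditioning successively gives $\mathbb E\exp(\theta[Z_l]_p)\le\exp(\theta^2\gamma_2^2V_{l,p}/2)$. Hölder's inequality then yields
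$$\mathbb E\exp\Big(\theta\sum_l[Z_l]_p\Big)\le\exp\big(\theta^2\gamma_2^2\Lambda V/2\big).$$
Sum this over the $M$ rows and both signs, apply Jensen's inequality and optimize $\theta$. The result is $\mathbb E\|\sum_lZ_l\|_\infty\le\gamma_2\sqrt{2\Lambda V\ln(2M)}$. Lemma 3 also gives $\|(I-P)\mathbf r\|_\infty\le(1+\sqrt V)\gamma_2$. Since $n+m\ge2$ and $3\sqrt2+3/\sqrt{\ln2}+1/\sqrt{2\ln2}<9$, the sum of the two bounds is at most the right-hand side of (6), which we call $\bar\gamma$.

*Part III (Arbitrary scenario sets).* For each $\omega$, the set $\{\mathbf z\in\mathcal Y_0\mid\|\mathbf z+\mathbf r(\omega)\|_\infty\le\bar\gamma\}$ is nonempty and compact. On the product of these sets, impose the closed conditions $P_k\mathbf z(\omega)=P_k\mathbf z(\omega')$ for $\omega\sim_k\omega'$. By Part II, any finitely many of them can be met by taking $\mathbf z=L\mathbf u$ on the scenarios involved. By Tychonoff's theorem, all of them can be met. With $E_k$ as in Remark 7, $\mathbf u(\omega)=\sum_kE_kP_k\mathbf z(\omega)$ is a policy on $\Omega$ with $L\mathbf u=\mathbf z$. □

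We turn to receding horizon operation. Let the matrices be constant, let $k$ range over all nonnegative integers, and let $x(0)$ be arbitrary. In (3), the norm is now taken over all times, and policies must keep the state and the input bounded in each scenario.

**Assumption 2.** The pair $(A,B)$ is stabilizable. The matrices $D$ and $\begin{pmatrix}A-zI&B\\F&D\end{pmatrix}$, $|z|=1$, have full column rank. Moreover, $\|r(k,\omega)\|_\infty\le\bar r$ for all $k$ and $\omega$.

The rank conditions hold, for example, if the constraint sets are bounded. For $w\in\Delta\subset\mathbb R^\nu$ and $W=\operatorname{diag}(w)$, the Riccati equation for the stage cost $\|Fx+Du\|_W^2$ then has a unique stabilizing solution $X\succeq0$ (Zhou et al., 1996, Ch. 21). That is, there is a gain $K$ such that $A_K=A+BK$ is Schur and, with $F_K=F+DK$,
$$X=A_K^\top XA_K+F_K^\top WF_K,\qquad D^\top WF_K+B^\top XA_K=0,\qquad H:=D^\top WD+B^\top XB\succ0.\tag{7}$$
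By the implicit function theorem, $X$ and $K$ are continuous in $w$. The receding horizon scheme solves (4) over $N_p$ steps, with the constant weight $W$ and the terminal cost $x^\top Xx$.

**Theorem 9.** *(Receding horizon)* Let Assumptions 1 and 2 hold. There are $w$, $C>0$ and $\lambda\in(0,1)$, depending only on $(A,B,F,D)$, such that for every $N_p\ge1$ and all consistent forecasts,
$$\sup_{k\ge0}\|y(k)\|_\infty\le\big(2+3(2n+\sqrt m)^2\big)\gamma_2+C\bar r\lambda^{N_p}.$$
The state is bounded. It converges to the origin if the forecast values used in (4) tend to zero.

*Proof. Part I (Control law).* Write $u=Kx+c$ and $z=Fx+Du$. The impulse response from $c$ to $z$ is $g_0=D$ and $g_i=F_KA_K^{i-1}B$ for $i\ge1$. By (7),
$$\|z(k)\|_W^2+\|x(k+1)\|_X^2=\|x(k)\|_X^2+\|c(k)\|_H^2.\tag{8}$$
For a bounded signal $s$, let $\phi_k(s)=H^{-1}\sum_{i\ge0}g_i^\top Ws(k+i)$. Equation (7) also gives $F_K^\top Wz(t)=Xx(t)-A_K^\top Xx(t+1)$. Telescoping shows that every bounded trajectory satisfies
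$$\phi_k(z)=H^{-1}\big(D^\top Wz(k)+B^\top Xx(k+1)\big)=c(k).\tag{9}$$
By (8), the MPC cost equals $\sum_t\big(\|c_t\|_H^2+2\hat r_k(t)^\top Wz_t\big)$ plus a constant. Hence the applied input has
$$c(k)=-H^{-1}\sum_{i<N_p}g_i^\top W\hat r_k(k+i)=-\phi_k(\hat r_k)+\delta_k,\tag{10}$$
where $\|\delta_k\|_\infty\le C'\bar r\lambda^{N_p}$ for some $C'$ and $\lambda<1$. The claims on the state follow from (10), because $A_K$ is Schur.

*Part II (Constraints).* Fix $\gamma>\gamma_2$ and write $r$ for the true offset. Take a bounded trajectory for the true scenario with $c$-component $c^0$ and output $e^0\in\gamma\mathbb B$. By (9), $c^0(k)=\phi_k(e^0-r)$. For each $k$, take a policy on $\{\omega,\hat\omega_k\}$ with outputs $e_k,e_k'\in\gamma\mathbb B$. Its two trajectories share the state and the input at time $k$, so (9) gives $\phi_k(e_k-r)=\phi_k(e_k'-\hat r_k)$. Therefore
$$y(t)=e^0(t)+\sum_{k\le t}g_{t-k}\big(c(k)-c^0(k)\big)=e^0(t)+\sum_{k\le t}g_{t-k}\big(\phi_k(e_k-e_k'-e^0)+\delta_k\big).$$
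It follows that
$$|[y(t)]_p|\le(1+3\rho_p)\gamma+C\bar r\lambda^{N_p},\qquad \rho_p=\sum_{i,j\ge0}\|[g_jH^{-1}g_i^\top W]_p\|_1 .$$

*Part III (Weights).* Put $U_i=W^{1/2}g_iH^{-1/2}$. The Cauchy–Schwarz inequality gives $\sum_pw_p\rho_p\le(\sum_i\|U_i\|_F)^2$. By (8), convolution with $(U_i)$ is an isometry of $\ell_2$. Hence $\|U_0\|_F\le\sqrt m$, and the Hankel matrix $(U_{1+i+j})_{i,j\ge0}$ has norm at most one. Its rank is at most $n$, so a singular value decomposition gives $U_{1+i+j}=O_iR_j$ with $\sum_i\|O_i\|_F^2\le n$ and $\sum_j\|R_j\|_F^2\le n$.

As in Boyd and Doyle (1987), summing over $j=i$ and $j=i+1$ gives $\sum_{i\ge1}\|U_i\|_F\le2n$. The series defining $\rho_p$ converges locally uniformly in $w$, so $\rho_p$ is continuous. Lemma 5 provides $w$ with $\rho_p\le(2n+\sqrt m)^2+1/3$ for all $p$. Letting $\gamma\downarrow\gamma_2$ completes the proof. □

## 4. Examples

Three examples show how far these bounds can be improved. The first has a time-invariant system and a linear environment with interval-bounded input.

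**Proposition 10.** *(Dependence on $n$ and $\nu$)* Let $n=dh$, where $d$ is a positive integer and $h\in\{1,2,4,\dots\}$. There is an instance with $m=1$, $N=n+1$ and $\nu=(2h)^d$ such that $\gamma_1=0$, $\gamma_2\le1$ and $\gamma^*\ge\sqrt{dn}$.

*Proof.* Take the shift registers $x(k)=(u(k-1),\dots,u(k-n))$ and $o(k)=(v(k-1),\dots,v(k-n))$, both initially zero. The scenarios are the sequences with $|v(k)|\le1$, and $o(k)$ is observed at time $k$. Split $e=x-o$ into $d$ blocks $e^j\in\mathbb R^h$, and let $\Phi$ be a Hadamard matrix of order $h$. With $(2h)^d$ rows we can arrange
$$\|y\|_\infty=\sum_{j=1}^d\|\Phi e^j\|_\infty\ge\sum_{j=1}^d\|e^j\|_2 .$$
For one scenario, $u=v$ gives $y=0$. For two scenarios, apply $u=0$ at the first time they differ, and $u=v$ at all other times. Then $e$ has at most one nonzero entry, of size at most one, so $\gamma_2\le1$. Against any policy on all scenarios, the environment can choose $v(k)=\pm1$ with $|u(k)-v(k)|\ge1$ at every step. This gives $\|y(n)\|_\infty\ge d\sqrt h=\sqrt{dn}$. □

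So single scenarios give no bound on $\gamma^*$. On these instances, Theorem 8 gives the factor $O(\sqrt{dn}\log^2n)$. For $d=n$, Theorem 6 gives $O(n\log n)$, against the lower bound $n$.

One might expect the horizon-free factor to approach one as more branches are added. It does not.

**Proposition 11.** *(More scenarios)* For all $n$, $q$ and $\varepsilon>0$, there is an instance with $m=n$ and time-varying constraint matrices such that $\gamma_q\le1+\varepsilon$ and $\gamma^*\ge n$.

*Proof.* Choose an integer $R\ge2$ with $(q-1)/(R-1)\le\varepsilon$. Let $T_i=R^{i-1}$, $N=T_n+1$ and $x(k+1)=u(k)$. For each $i=1,\dots,n$, split the times $1,\dots,T_n$ into consecutive periods of length $T_i$. A scenario assigns a sign $s=\pm1$ to every period of every index $i$. The sign is revealed at the first step of its period. Put
$$e_i(k)=\begin{cases}T_i\,(s-x_i(k))&\text{at the last step of a period of index }i,\\ T_i\,(u_i(k)-x_i(k))&\text{otherwise.}\end{cases}$$
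Let $y(0)=0$. For $k\ge1$, let the rows of $y(k)$ be all sums $\sum_i\pm e_i(k)$, so that $\|y(k)\|_\infty=\|e(k)\|_1$.

Over a period starting at $k_0$, the values $e_i(k)$ sum to $T_i(s-x_i(k_0))$. The value $x_i(k_0)=u_i(k_0-1)$ does not enter $y(k_0-1)$, but it is fixed before $s$ is revealed. The environment can therefore always ensure $|s-x_i(k_0)|\ge1$. Then $\sum_k\|e(k)\|_1\ge nT_n$, and so $\gamma^*\ge n$.

Now let $|S|\le q$. If all scenarios of $S$ that are still possible at time $k_0-1$ agree on $s$, set $x_i(k_0)=s$ and keep $e_i=0$ during the period. Otherwise set $x_i(k_0)=0$. This creates a job: the values $s\,e_i(k)\ge0$ must sum to $T_i$ within the period. Whenever a job is created, at least one scenario of $S$ is ruled out. Hence each index has at most $q-1$ jobs.

At each step, spend a budget of $1+\varepsilon$ on the open jobs, giving priority to smaller indices. A period of index $i$ has total budget $(1+\varepsilon)T_i$. Smaller indices use at most $(q-1)\sum_{j<i}T_j\le\varepsilon T_i$ of it. So every job is finished in time, and the forced value of $e_i$ at the last step is the scheduled one. Thus $\gamma(S)\le1+\varepsilon$. □

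**Remark 12.** The results do not extend to one-sided constraints $[y(k)]_p\le\gamma$. The rows in Proposition 11 come in opposite pairs, so the instance can be read as one-sided. Take $n=2$ and $\varepsilon=1/2$, and subtract $3/2$ from every row. Any $q$ scenarios are then feasible at level $0$, while the full problem needs level at least $1/2$.

Finally, the order $n^2$ in Theorem 9 is sharp for the controller used there.

**Proposition 13.** *(Sharpness for MPC)* For every $n$, there is an instance with $m=\nu=1$ that satisfies Assumptions 1 and 2 and has $\gamma^*\le1$, such that for all large $N_p$ some consistent forecasts yield $\sup_k|y(k)|\ge4n^2$.

*Proof.* We use the classical all-pass system with widely separated poles. Let $(A,B,F,D)$ be a minimal realization of the impulse response with generating function
$$\Theta(\zeta)=\prod_{j=1}^n\frac{\zeta-a_j}{1-a_j\zeta},\qquad a_j=\tanh\big((2j-1)\sigma\big),\quad\sigma>0 .$$
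The only available weight is $W=1$. The system is stable and all-pass with $D\neq0$, so (7) holds with $K=0$ and $H=1$, and $\Theta(\zeta)=\sum_ig_i\zeta^i$. Let $x(0)=0$, and let the scenarios be all sequences with $|r(k)|\le1$, observed as they occur. The input $u=0$ shows $\gamma^*\le1$.

We have $\Theta(\tanh\tau)=\prod_j\tanh(\tau-(2j-1)\sigma)$. At $\tau=0,2\sigma,\dots,2n\sigma$, these values tend to $\pm1$ with alternating signs as $\sigma\to\infty$. Hence $|g_0|\to1$ and
$$\sum_{i\ge1}|g_i|\ge\int_0^1|\Theta'(\zeta)|\,d\zeta\ge2n-o(1).$$
Let the true scenario be $r=0$. For $k\le T$, forecast $\hat r_k(k+i)=-\operatorname{sgn}(g_{T-k}\,g_i)$ for $i\ge1$, and zero at times up to $k$. By (10),
$$y(T)=\sum_{j=0}^T|g_j|\ \sum_{i=1}^{N_p-1}|g_i| .$$
Since $2n(2n+1)>4n^2$, this exceeds $4n^2$ if first $\sigma$ and then $T$ and $N_p$ are large. □

## 5. Conclusion

For linear systems with two-sided constraints shifted by an arbitrary environment, pairs of scenarios determine the best causal constraint level up to a factor that depends only on the state and input dimensions. A suitably weighted certainty-equivalent MPC attains this factor. The constants are worst-case values, and Remark 7 gives a bound for a specific instance. For $m\le n$, the best horizon-free factor over all causal controllers lies between $n$ and $O(n^2)$. We have not determined its exact order.

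## Appendix A. Proof of Lemma 4

We use the time-varying inner factor of $W^{1/2}L$ (Dewilde and van der Veen, 1998). Step 2 extends the argument of Boyd and Doyle (1987) to time-varying systems and arbitrary weights.

*Step 1 (Orthonormal basis).* Let $\mathcal V_k=W^{1/2}\mathcal Y_k$. Let the columns of $U_k$ be an orthonormal basis of the Euclidean orthogonal complement of $\mathcal V_{k+1}$ in $\mathcal V_k$. There are at most $m$ of them, and $P_k=W^{-1/2}U_kU_k^\top W^{1/2}$. The matrix $(U_0,\dots,U_{N-1})$ has orthonormal columns. Let $U_{t,k}$ be the rows of $U_k$ at time $t$, so that $U_{t,k}=0$ for $t<k$.

The submatrix $\Gamma_i=(U_{t,k})_{k\le i<t}$ has norm at most one. It also has rank at most $n$. Indeed, extend its columns by zero to the times up to $i$. They are orthogonal to $\mathcal V_{i+1}$, because $\mathcal V_{i+1}$ is supported on times after $i$. They also lie in $\mathcal V_{i+1}+\mathcal O$, where $\mathcal O$ is the space of weighted free responses to $x(i+1)$, and $\dim\mathcal O\le n$. In particular,
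$$\sum_{k\le i\le t}\|U_{t,k}\|_F^2\le\|\Gamma_{i-1}\|_F^2+\|U_i\|_F^2\le n+m\quad\text{for every }i,\tag{A.1}$$
where $\Gamma_{-1}=0$.

Let $b_t>0$ be the square root of the total weight at time $t$, so that $\sum_tb_t^2=1$. The Cauchy–Schwarz inequality gives
$$\sum_pw_p\|[P_k]_p\|_1\le\Big(\sum_p\sqrt{w_p}\,\|[U_k]_p\|_2\Big)^2\le\Big(\sum_{t\ge k}b_t\|U_{t,k}\|_F\Big)^2=:\eta_k^2 .$$
For part (a), we must show $\|\eta\|_2^2\le\kappa$.

*Step 2 (Horizon-free bound).* Let $a$ be a vector with positive entries and $\|a\|_2=1$. The terms with $t=k$ contribute at most $\sqrt m$ to $a^\top\eta$.

For the other terms, split $[0,1)$ into consecutive intervals of lengths $a_0^2,a_1^2,\dots$, and let $k(\alpha)$ be the index of the interval containing $\alpha$. Define $t(\beta)$ in the same way from the lengths $b_t^2$. Then
$$\sum_{k<t}a_kb_t\|U_{t,k}\|_F=\iint_{k(\alpha)<t(\beta)}\frac{\|U_{t(\beta),k(\alpha)}\|_F}{a_{k(\alpha)}\,b_{t(\beta)}}\,d\alpha\,d\beta .\tag{A.2}$$
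Consider a line $\alpha+\beta=s$ that meets the domain of integration, and let $i$ be the largest value of $k(\alpha)$ on the intersection. As $\alpha$ increases, $k(\alpha)$ does not decrease and $t(s-\alpha)$ does not increase. Hence $k(\alpha)\le i<t(s-\alpha)$ on the whole intersection, so only blocks of $\Gamma_i$ occur there.

A singular value decomposition of $\Gamma_i$ gives $U_{t,k}=O_tR_k$ for these blocks, with $\sum_t\|O_t\|_F^2\le n$ and $\sum_k\|R_k\|_F^2\le n$. The integral over $\alpha$ along the intersection is therefore at most
$$\Big(\int\frac{\|O_{t(s-\alpha)}\|_F^2}{b_{t(s-\alpha)}^2}\,d\alpha\Big)^{1/2}\Big(\int\frac{\|R_{k(\alpha)}\|_F^2}{a_{k(\alpha)}^2}\,d\alpha\Big)^{1/2}\le n .$$
Integrating over $s\in[0,2]$ bounds (A.2) by $2n$. Taking the supremum over $a$ gives $\|\eta\|_2\le2n+\sqrt m$.

*Step 3 (Logarithmic bound).* For $k\le t$, put $d(k,t)=d(t,k)=1/N+\sum_{i=k}^tb_i^2$. Comparison with $\int_{1/N}^{1+1/N}d\tau/\tau$ shows that
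$$\sum_{t\ge k}\frac{b_t^2}{d(k,t)}\le\ln(N+1),\tag{A.3}$$
and the same holds for the sum over $t\le k$. By the Cauchy–Schwarz inequality, (A.3) and (A.1),
$$\|\eta\|_2^2\le\ln(N+1)\sum_{k\le t}d(k,t)\|U_{t,k}\|_F^2\le\ln(N+1)\Big(m+\sum_ib_i^2(n+m)\Big).$$
The right-hand side equals $(n+2m)\ln(N+1)$, which proves (a).

*Step 4 (Part (b)).* Let $Q^J=\sum_{k\in J}U_kU_k^\top$, with time blocks $Q^J_{t,s}$. Then $\sqrt{w_p}\,\|[P_J]_p\|_1=\sum_{p'}\sqrt{w_{p'}}\,|Q^J(p,p')|$. The Cauchy–Schwarz inequality and both versions of (A.3) give
$$\sum_pw_p\sum_{J}\|[P_J]_p\|_1^2\le2\ln(N+1)\sum_J\sum_{s,t}d(s,t)\|Q^J_{t,s}\|_F^2 .\tag{A.4}$$
The term $1/N$ of $d$ contributes at most $m$ to the sum on the right, since $\sum_J\|Q^J\|_F^2\le Nm$.

For fixed $i$, the submatrix $(Q^J_{t,s})_{s\le i\le t}$ involves only the $U_k$ with $k\in J$ and $k\le i$. It is the product of $(U_{t,k})_{t\ge i,\ k\in J,\ k\le i}$ and a matrix of norm at most one. The sets $J$ are disjoint, so (A.1) gives
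$$\sum_J\sum_{s\le i\le t}\|Q^J_{t,s}\|_F^2\le n+m .$$
By symmetry, the same holds for $t\le i\le s$. The sum on the right of (A.4) is thus at most $m+2(n+m)\le3(n+m)$, which proves (b). □
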